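# Free Energy and the Normal Form of General Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision tree played by perfectly rational players can be replaced by a tree with three moves that has the same value for all utilities. We ask whether such a normal form exists for the generalized optimality equations of Ortega and Braun (2012), in which every node has its own inverse temperature, when these inverse temperatures are bounded. The answer depends on the number of outcomes. With two outcomes, every tree has a unique normal form with two moves. With three outcomes, no fixed number of moves suffices, even if the bound on the inverse temperatures is raised by any finite factor. We then quantify the loss. For any fixed number $n\ge3$ of outcomes, the worst-case error of the best tree with $d$ moves lies between $d^{-2}$ and $d^{-1}$ up to logarithmic factors, however large the original tree is. The number of moves required is therefore polynomial in the inverse accuracy and independent of the horizon.

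## 1. Introduction

Sequential decisions can often be treated as if they were made all at once. In an *Expectiminimax* tree, the agent may pick a complete strategy, the opponent may answer with a complete strategy, and chance may then draw the outcome. This *normal form* has three moves. It is built without knowledge of the utilities, and it has the value of the original tree whatever they are (Kuhn, 1953).

Ortega and Braun (2012) replace the maximum, the expectation and the minimum by one free energy operator, whose inverse temperature represents the resources available at a node. If all nodes share one temperature, the tree collapses to a single move, a fact that underlies linearly solvable control (Todorov, 2009). Ortega and Braun also translate between uniform and non-uniform temperatures. However, their translation modifies the utilities by means of the equilibrium distribution, so it has to be redone whenever the utilities change.

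This paper asks *how many moves a tree needs in order to imitate a given tree for all utilities at once, without exceeding its resource bound*. We show that two moves are enough when there are two outcomes, such as winning and losing. Once a third outcome is added, accuracy $\varepsilon$ requires about $\varepsilon^{-1/2}$ moves in the worst case, and about $\varepsilon^{-1}$ moves always suffice. The two-outcome case follows from a classical representation theorem. The two bounds for three or more outcomes are the main contribution. Proofs are collected in the appendix.

## 2. Value Functions

### 2.1 Outcomes and Equilibrium

A *tree* is finite and rooted. Each internal node $s$ has an inverse temperature $\beta(s)\in\mathbb R$ and a positive base distribution $Q(\cdot|s)$ over its children. Each leaf is labelled with one of $n$ *outcomes*, and many leaves may share an outcome. Given utilities $U\in\mathbb R^n$, a leaf with outcome $i$ has value $U_i$. The remaining values and the equilibrium distribution are

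$$
V(s)=\frac1{\beta(s)}\log\sum_{s'}Q(s'|s)\,e^{\beta(s)V(s')},\qquad
P(s'|s)=Q(s'|s)\,e^{\beta(s)[V(s')-V(s)]}. \tag{1}
$$

At a chance node, where $\beta(s)=0$, the value is the expectation under $Q$. The value of the root, as a function $V(U)$, is the *value function* of the tree.

Fixed rewards on the edges add no generality. In a tree with rewards, the differences $V(s;U)-V(s;0)$ satisfy (1) with $Q$ replaced by the equilibrium distribution at $U=0$.

**Definition 1 (Flattening Error).** Fix $n\ge2$ and $B>0$. A tree is *$B$-bounded* if $|\beta(s)|\le B$ at every internal node. Let $\mathcal V_d$ be the set of value functions of $B$-bounded trees of depth at most $d$, and let $\mathcal V=\bigcup_d\mathcal V_d$. The *flattening error* is

$$
\Gamma(d):=\sup_{V\in\mathcal V}\ \inf_{W\in\mathcal V_d}\|V-W\|,\qquad\text{where}\qquad \|F\|:=\max_{U\in[-1,1]^n}|F(U)|.
$$

The shallow tree may be arbitrarily wide and need not resemble the original. Other ranges of utilities correspond to other values of $B$. Throughout, $c$ and $C$ denote positive constants that depend only on $n$ and $B$ and may change from line to line.

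The recursion (1) makes sense for arbitrary values at the leaves, and we can differentiate with respect to them. Let $s_0,s_1,\dots$ be the path from the root. Sums over $t$ run over its moves.

**Lemma 2.** *Let $f,g$ be functions on the leaves. Put $f_t=\mathbf E_P[f|s_t]$ and $\Delta f_t=f_{t+1}-f_t$, and likewise for $g$. The directional derivatives of the root value are*

$$
\partial_fV=\mathbf E_P f,\qquad \partial_f\partial_gV=\mathbf E_P\sum_t\beta(s_t)\,\Delta f_t\,\Delta g_t .
$$

In particular, $\partial_iV(U)$ is the equilibrium probability of outcome $i$. Two trees therefore have the same value function exactly when they produce the same distribution of outcomes for all utilities.

### 2.2 Regularity

A bound on the inverse temperatures makes value functions smooth, with estimates that do not depend on the depth.

**Lemma 3.**

*(a) Every $V\in\mathcal V$ extends holomorphically to the set of $U\in\mathbb C^n$ whose imaginary parts lie in an interval of length less than $\pi/B$, and $\operatorname{Im}V(U)$ lies in any such interval.*

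*(b) There are $\theta\in(0,1)$, depending only on $n$ and $B$, and sets $G_k\subset[-1,1]^n$ of at most $Ck^n$ points with the following property. For all $k\ge1$, all $D=V-W$ with $V,W\in\mathcal V$, and all $i\ne j$,*

$$
\|D\|\le2\max_{G_k}|D|+C\theta^k,\qquad
|\partial_iD(0)|,\ |\partial_i\partial_jD(0)|\le k^2\|D\|+C\theta^k .
$$

Hence it is enough to compare two trees on a small set of test utilities, and trees with similar values respond similarly to changes in the utilities.

## 3. Normal Forms

### 3.1 Two Outcomes

**Theorem 4.** *Let $n=2$. A function $V$ on $\mathbb R^2$ is a pointwise limit of members of $\mathcal V$ if and only if*

$$
V(U)=\frac1B\log\int_{[0,1]}\frac{\mu(dq)}{q\,e^{-BU_1}+(1-q)\,e^{-BU_2}} \tag{2}
$$

*for a probability measure $\mu$. This measure is unique, and $\Gamma(2)=0$.*

Equation (2) describes a game with two moves. The agent, at inverse temperature $B$ and with base distribution $\mu$, chooses a number $q$. The opponent, at inverse temperature $-B$ and with base distribution $(q,1-q)$, then chooses the outcome. Chance nodes and intermediate temperatures are absorbed into $\mu$, whose support may be infinite. In the variables $e^{BU_i}$, the functions $e^{BV}$ are the means of Kubo and Ando (1980), and (2) corresponds to Foster's (1924) canonical form of an electrical network.

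### 3.2 Three or More Outcomes

With a third outcome, depth can be detected from the *cross effect* $\partial_1\partial_2V$. This is the rate at which outcome 2 becomes more likely when the utility of outcome 1 is raised. For probabilities $x\ge y>0$ with $x+y\le1$, define

$$
u:=\min\{x,1-x\},\qquad A(x,y):=y\log\frac uy\ge0,\qquad \Phi(x,y):=y(1-u)+\tfrac12A(x,y).
$$

**Theorem 5.** *Let $V\in\mathcal V_d$ with $d\ge1$. If outcomes 1 and 2 have equilibrium probabilities $x\ge y>0$ at $U$, then*

$$
|\partial_1\partial_2V(U)|\le B\Bigl[\Phi(x,y)-\frac{A(x,y)^3}{54\,d^2}\Bigr].
$$

*Conversely, for $n\ge3$ and each fixed pair $(x,y)$, there are members of $\mathcal V_d$ with these probabilities at $U=0$ and with cross effect $B\,\Phi(x,y)-O(d^{-2})$ as $d\to\infty$.*

The trees in the converse have the shape of a centipede game (Rosenthal, 1981). The players take turns deciding whether to quit. If the agent quits, the outcome is 3, and if the opponent quits, it is 1. Outcome 2 can occur only at the very end.

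Whenever $A>0$, the largest cross effect available at depth $d$ thus misses its supremum by an amount of exact order $d^{-2}$. Additional width cannot make up for this deficit, which rules out a normal form.

**Theorem 6 (No Normal Form).** *Let $n\ge3$, and take limits in the norm $\|\cdot\|$.*

*(a) For all $d\ge2$,*
$$\Gamma(d)\ge \frac{c}{d^2\log^2d}.$$

*(b) For every $d$, some member of $\mathcal V_{d+1}$ is not a limit of members of $\mathcal V_d$.*

*(c) For every $d$ and every finite $B'$, some member of $\mathcal V$ is not a limit of value functions of $B'$-bounded trees of depth at most $d$.*

### 3.3 Approximate Normal Forms

We now show that every tree can nevertheless be shortened. Cutting off its tail does not work, because all of the relevant moves may come late. Reordering its moves is not possible in general, because the moves available at a node depend on the history.

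Instead, we charge a small fee per move and consider the cheapest tree that has prescribed values at finitely many test utilities. Consecutive nodes of equal temperature can be merged. This makes the optimal cost convex, up to one fee, with respect to every operator in (1). After smoothing, the defect in convexity at a node is proportional to the squared change in value, and these squares have a bounded expected sum at every horizon.

**Theorem 7.** *Let $V\in\mathcal V$, let $U^1,\dots,U^N\in[-1,1]^n$, and let $0<\varepsilon\le1$. There is a $B$-bounded tree whose value function $W$ satisfies*

$$
\max_j|V(U^j)-W(U^j)|\le C\varepsilon
$$

*and whose expected number of moves under its base distribution is at most $CN^2/\varepsilon$.*

Applying this result repeatedly to the test utilities of Lemma 3 bounds the length of every path.

**Theorem 8 (Approximate Normal Form).** *For all $n\ge2$ and $d\ge2$,*

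$$
\Gamma(d)\le C\,\frac{(\log d)^{2n+1}}{d}.
$$

Theorems 6 and 8 do not depend on the presence of an opponent. They remain true if $[-B,B]$ is replaced in Definition 1 by any interval $[a,b]\ni0$ with $a<b$. The upper bound uses only the original temperatures and zero. For the lower bound, write $\beta=\frac{a+b}2+\frac{b-a}2\tilde\beta$ with $|\tilde\beta|\le1$. By Lemma 2, the first summand contributes the same term $-\frac{a+b}2xy$ to the cross effect of every tree. The interval $[0,B]$ describes a bounded rational agent in a stochastic environment.

## 4. Discussion & Conclusions

The order of moves can be eliminated under perfect rationality, under a uniform temperature, and when there are two outcomes and the resource bound is symmetric. With three outcomes and bounded, node-specific temperatures, each additional move enlarges the set of behaviours that a tree can produce. The depth needed for accuracy $\varepsilon$ is then $\varepsilon^{-\Theta(1)}$, with bounds on the exponent that depend neither on the number of outcomes nor on the resource bound.

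We know of no earlier bounds on the flattening error. In exponential coordinates, general decision trees are nested power means, which Menzel (2021) uses as approximators in econometrics. Qiu (2012) shows that the UMD constants of iterated $L_p(L_q)$ spaces grow exponentially with the depth. There the number of variables also grows exponentially, whereas Theorem 6 needs only three.

The closest quantitative results concern rounds of interaction. Aumann and Hart (1986) show that bi-martingales can require unboundedly many alternations. The $d$-round information complexity of the AND function converges at rate $d^{-2}$ (Braverman et al., 2013). For a general function with $M$ input pairs, Braverman and Schneider (2016) show that $(M/\varepsilon)^{O(M)}$ rounds suffice. These results address a different problem, but they suggested the form of ours. Unlike the last of them, Theorem 8 has a power of $1/\varepsilon$ that does not grow with the dimension.

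Several tools are borrowed. The sector argument for Lemma 3(a) is familiar from passive networks and composites (Milton, 2002). Theorem 5 uses the method of Burkholder (1984). Its limit $d\to\infty$ belongs to the family of sharp inequalities for martingale transforms of indicators (Stolyarov et al., 2023; Vasyunin and Zatitskii, 2024), and what we add is the deficit at finite depth. Smoothing a Bellman inequality by averaging its translates goes back to Krylov (2000).

We have not determined the exact rate of $\Gamma(d)$ for $n\ge3$. The exponent lies between 1 and 2, and Theorem 5 suggests that it is 2. Moreover, Theorem 8 is an existence statement, and finding the shallow tree efficiently remains open.

## Appendix A. Proofs

### A.1 Proof of Lemma 2

Differentiating (1) gives $\partial_fV(s)=\sum_{s'}P(s'|s)\,\partial_fV(s')$, so $\partial_fV(s)=\mathbf E_P[f|s]$ by induction. Also,

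$$
\partial_gP(s'|s)=\beta(s)P(s'|s)\,[\partial_gV(s')-\partial_gV(s)].
$$

Hence $\partial_g\partial_fV(s_t)=\mathbf E_P[\,\partial_g\partial_fV(s_{t+1})+\beta(s_t)\Delta f_t\Delta g_t\mid s_t]$. Second derivatives vanish at the leaves, and summing over $t$ gives the claim. ∎

We will use two consequences. The root value is 1-Lipschitz in the leaf values for the maximum norm. Furthermore, $|\partial_f^2V|\le B\max f^2$, because martingale increments are orthogonal.

### A.2 Proof of Lemma 3

(a) Let $I$ be an interval of length less than $\pi/B$ that contains all $\operatorname{Im}U_i$. Suppose that the values of the children of $s$ have imaginary parts in $I$. If $\beta=\beta(s)$ is zero, the same holds for $V(s)$. Otherwise, the numbers $e^{\beta V(s')}$ lie in the sector of nonzero numbers with argument in $\beta I$. Its opening is less than $\pi$, so it is convex and contains their average. Take the logarithm with imaginary part in $\beta I$. A slightly larger fixed interval works in a neighbourhood of $U$, so this choice is holomorphic. The claim follows by induction.

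(b) By (a), $|\operatorname{Im}V|<\pi/(2B)$ on the tube $\max_i|\operatorname{Im}U_i|<\pi/(2B)$. The gradient estimate for bounded harmonic functions then bounds each $\partial_iV$ on the tube of half that width. Since $V(0)=0$, all members of $\mathcal V$ are bounded by $C$ on a fixed complex neighbourhood of $[-1,1]^n$.

The Chebyshev coefficients of $D$ therefore decay geometrically. Truncating at degree $k$ in each variable gives a polynomial $p$ such that $D-p$ and its derivatives of order at most two are bounded by $C\theta^k$ on the cube.

Put $\tilde p(t)=p(\cos t_1,\dots,\cos t_n)$. Bernstein's inequality for trigonometric polynomials gives $|\partial_i\tilde p|\le k\|p\|$ and $|\partial_i\partial_j\tilde p|\le k^2\|p\|$. Let $G_k$ be the image of a grid in $[0,\pi]^n$ of mesh at most $1/(2nk)$. Then $\|p\|\le\max_{G_k}|p|+\frac12\|p\|$, which gives the first inequality. Evaluating the derivatives of $\tilde p$ at $t=(\pi/2,\dots,\pi/2)$ gives the second, after $\theta$ is increased to absorb a factor $k^2$. ∎

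### A.3 Proof of Theorem 4

We use the Nevanlinna–Löwner representation (Schilling et al., 2012, Theorem 6.2). Suppose that $\varphi$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, is positive on $(0,\infty)$, and has $\operatorname{Im}\varphi\ge0$ on the upper half-plane. Then

$$
\varphi(z)=a+bz+\int_{(0,\infty)}\frac z{z+t}\,\sigma(dt)
$$

with $a,b\ge0$ and a positive measure $\sigma$ satisfying $\int(1+t)^{-1}\sigma(dt)<\infty$.

For $V\in\mathcal V$, put $\varphi(z)=\exp\{B\,V(B^{-1}\log z,0)\}$. By Lemma 3(a), this function is holomorphic on the slit plane, and its argument lies between $0$ and $\arg z$. The representation therefore applies. Substitute $t=q/(1-q)$, and regard $a$ and $b$ as atoms at $q=0$ and $q=1$. This gives

$$
\varphi(z)=\int_{[0,1]}\frac{\mu(dq)}{q/z+1-q},
$$

where $\mu$ has total mass $\varphi(1)=1$. Since $V(U)=U_2+V(U_1-U_2,0)$, we obtain (2).

Probability measures on $[0,1]$ are weakly compact, so the functions (2) are closed under pointwise limits. Conversely, a finitely supported $\mu$ gives a member of $\mathcal V_2$. Such measures are weakly dense and the integrand is jointly continuous, so every function (2) is a locally uniform limit of members of $\mathcal V_2$.

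Finally, the Taylor coefficients of $\varphi$ in the variable $1-1/z$ are the moments of $\mu$, and these determine $\mu$. ∎

### A.4 Proof of Theorem 5

Let $x_t$ and $y_t$ be the conditional probabilities under $P$ of outcomes 1 and 2 given $s_t$. The pair is a martingale in the triangle $T=\{x,y\ge0,\ x+y\le1\}$, and it ends at a vertex. By Lemma 2, the cross effect equals $BH$, where

$$
H=\mathbf E_P\sum_tb_t\,\Delta x_t\Delta y_t=\mathbf E_P\Bigl[\mathbf 1\{\text{outcome }2\}\sum_tb_t\,\Delta x_t\Bigr],\qquad b_t=\beta(s_t)/B. \tag{3}
$$

We fix the martingale and bound $H$ for arbitrary node multipliers in $[-1,1]$. Since $H$ is linear in them, it suffices to prove an upper bound when they are all $\pm1$.

**Step 1: a concavity criterion.** For $\gamma>0$ and $y>0$, the function $y(\ell(x)-\gamma\log y)$ has Hessian

$$
\begin{pmatrix}y\ell''&\ell'\\ \ell'&-\gamma/y\end{pmatrix}.
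$$

It is therefore concave if $\ell$ is continuously differentiable, piecewise smooth, and satisfies

$$
\gamma\ell''+(\ell')^2\le0. \tag{4}
$$

**Step 2: two nearly equal solutions.** Let $0\le\delta\le\frac14$, and put $\gamma=\frac12-2\delta^2$ and $\kappa=8\delta^3$. Define

$$
\ell_0(x)=1+\gamma\log x,\qquad \ell_1(x)=2x+\gamma\log(1-x).
$$

The left side of (4) vanishes for $\ell_0$. For $\ell_1$ it equals $4(1-\gamma/(1-x))$, which is nonpositive when $x\ge\frac12+\delta$. The two functions agree at $\frac12$, and for $0\le t\le\delta$,

$$
(\ell_1-\ell_0)'(\tfrac12+t)=\frac{2(\delta^2-t^2)}{\frac14-t^2}\in[0,8\delta^2].
$$

Let $\ell=\ell_0$ on $(0,\frac12+\delta]$, and let $\ell=\ell_1-(\ell_1-\ell_0)(\frac12+\delta)$ on $[\frac12+\delta,1)$. Then $\ell$ is continuously differentiable and satisfies (4). Put $g_+(x)=\ell(x)-x$ and $g_-(x)=g_+(1-x)$. The function $x+1-u+\gamma\log u$ equals $\ell_0$ to the left of $\frac12$ and $\ell_1$ to the right. Consequently,

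$$
-\kappa\le g_\pm(x)-(1-u+\gamma\log u)\le0 .
$$

Define $F_\pm(x,y)=y\,(g_\pm(x)+2\kappa-\gamma\log y)$. Both $g_+(x)+x=\ell(x)$ and $g_-(x)-x=\ell(1-x)-1$ satisfy (4), so $F_++xy$ and $F_--xy$ are concave. On the part of $T$ where $0<y\le x$,

$$
\kappa y\le F_\pm-\Phi+2\delta^2A\le2\kappa y. \tag{5}
$$

**Step 3: extension to the triangle.** Extend $\Phi$ to $T$ by symmetry and continuity. It vanishes at the vertices. Taking $\delta=0$ in Step 2 shows that $\Phi\pm xy$ is concave on each side of the diagonal. On the diagonal, both partial derivatives of $\Phi$ equal $\frac12-x$. The extension is thus continuously differentiable in the interior, and $\Phi\pm xy$ is concave on $T$.

Now let $\Phi_\pm=\min\{\Phi,F_\pm\}$ where $0<y\le x$, and let $\Phi_\pm=\Phi$ elsewhere. If $\delta=0$, then $\Phi_\pm=\Phi$. If $\delta>0$, then (5) gives $F_\pm>\Phi$ on the diagonal, where $A=0$, so $\Phi_\pm=\Phi$ near each interior point of the diagonal. In either case $\Phi_\pm\pm xy$ is locally concave in the interior of $T$. By (5) it is continuous on $T$, and hence it is concave on $T$. Moreover, $\Phi_\pm$ vanishes at the vertices, and $|\Phi_+-\Phi_-|\le\kappa/2$ because $y\le\frac12$ in (5).

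**Step 4: induction on the depth.** We claim that $H\le\min\{\Phi_+,\Phi_-\}(x,y)+d\kappa/2$ at depth at most $d$. This holds at a leaf. Suppose the root has sign $b$, and let primes refer to a random child. Since $\mathbf E\,\Delta x\Delta y=\mathbf E\,x'y'-xy$, the induction hypothesis and concavity give

$$
H\le\mathbf E[\Phi_b(x',y')+b\,x'y']-b\,xy+(d-1)\tfrac\kappa2\le\Phi_b(x,y)+(d-1)\tfrac\kappa2 .
$$

This proves the claim. Combining the last display with (5) yields

$$
H\le\Phi-2\delta^2A+\kappa+(d-1)\tfrac\kappa2\le\Phi-2\delta^2A+8d\delta^3 .
$$

Since $A\le1/(2e)$, we may take $\delta=A/(6d)$, which gives the stated bound.

**Step 5: the converse.** First let $x=\frac12$ and $y<\frac12$, and put $\omega=(\frac12-y)/m$. Take a path of $2m$ nodes with inverse temperatures $B,-B,B,\dots,-B$. A node reached with base probability $S$ exits with conditional probability $\omega/S$. The exit leads to outcome 3 if $\beta=B$ and to outcome 1 if $\beta=-B$. The path ends in one further node, with $\beta=-B$, which gives base probability $\frac12$ to each of the outcomes 1 and 2. At $U=0$ we have $P=Q$, and these two outcomes have probabilities $\frac12$ and $y$.

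Only one path leads to outcome 2. Along it, in a round entered with probability $S$, the process $x_t$ rises from $\frac12$ by $\omega/(2(S-\omega))$ and then returns to $\frac12$. At the last node it falls to $0$. By (3) and the midpoint rule,

$$
\frac Hy=\frac12+\sum_{i=1}^m\frac{\omega}{1-(2i-1)\omega}=\frac12+\frac12\log\frac1{2y}-O(m^{-2}).
$$

If $y=\frac12$, the last node alone gives $H/y=\frac12$.

For $x\ne\frac12$, add a root that enters the game with parameter $y/(2u)$ with probability $2u$. If $x<\frac12$, the root has $\beta=B$ and otherwise exits to outcome 3. If $x>\frac12$, it has $\beta=-B$ and otherwise exits to outcome 1. This adds $\frac12-u$ to the sum along the path. Thus $H=\Phi(x,y)-O(m^{-2})$ at depth at most $2m+2$. ∎

### A.5 Proof of Theorem 6

(a) In the square of radius $1/20$ around $p=(\frac12,\frac14)$, the function $\Phi$ is Lipschitz and $A$ is bounded away from zero. By Theorem 5, there are constants $c_0,C_0$ such that every $W\in\mathcal V_d$ whose probabilities at $U=0$ are within $\eta\le1/20$ of $p$ satisfies

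$$
\partial_1\partial_2W(0)\le B\Phi(p)+C_0\eta-2c_0d^{-2}.
$$

Choose a centipede $V$ with probabilities $p$ and cross effect at least $B\Phi(p)-c_0d^{-2}$. For $W\in\mathcal V_d$, put $\eta=k^2\|V-W\|+C\theta^k$ as in Lemma 3(b). Then either $\eta>1/20$ or $(C_0+1)\eta\ge c_0d^{-2}$. In both cases $\eta\ge c_1d^{-2}$ for a constant $c_1>0$. Taking $k=O(\log d)$ with $C\theta^k\le c_1d^{-2}/2$ proves (a).

(b) Suppose that $\mathcal V_{d+1}$ lies in the closure of $\mathcal V_d$. If $\mathcal V_m$ lies in this closure, then so does $\mathcal V_{m+1}$: replace the subtrees below the root by approximations of depth at most $d$, and use the Lipschitz property. By induction, $\Gamma(d)=0$. Since $\Gamma$ is nonincreasing, this contradicts (a).

(c) By (3), a $B'$-bounded tree of depth at most $d$ satisfies $|\partial_1\partial_2W(0)|\le dB'\,\partial_2W(0)$. This inequality passes to a limit in $\mathcal V$ by Lemma 3(b), applied with the bound $\max\{B,B'\}$. But $\Phi(\frac12,y)/y\to\infty$ as $y\to0$, so a long centipede with small $y$ violates it. ∎

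### A.6 Proof of Theorem 7

**Step 1: quadratic variation.** Consider a $B$-bounded tree with arbitrary leaf values in $[-1,1]$, and put $\Delta_t=V(s_{t+1})-V(s_t)$. We claim that, under both $Q$ and $P$,

$$
|\mathbf E[\Delta_t|s_t]|\le C\,\mathbf E[\Delta_t^2|s_t],\qquad \mathbf E\sum_t\Delta_t^2\le C. \tag{6}
$$

Let $\psi_b(z)=\int_0^ze^{b\zeta}d\zeta$. By (1), $\mathbf E[\psi_b(\Delta_t)|s_t]=0$, where $b=\beta(s_t)$ under $Q$ and $b=-\beta(s_t)$ under $P$. For $|z|\le2$, $|b|\le B$ and $a=B+1$,

$$
|\psi_b(z)-z|\le Cz^2,\qquad \psi_a(z)-\psi_b(z)\ge cz^2 .
$$

The first inequality gives the first half of (6). The second gives

$$
\mathbf E\bigl[e^{aV(s_{t+1})}-e^{aV(s_t)}\bigm|s_t\bigr]=ae^{aV(s_t)}\,\mathbf E[\psi_a(\Delta_t)|s_t]\ge c\,\mathbf E[\Delta_t^2|s_t],
$$

and summing over $t$ gives the second half. It also follows that the path distributions satisfy

$$
\mathrm{KL}(P\|Q)=\mathbf E_P\sum_t\beta(s_t)\Delta_t\le C. \tag{7}
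$$

**Step 2: the cheapest perturbed tree.** Put $r=\sqrt\varepsilon$ and $\kappa=r^4/N^2$, and fix $\lambda\in\mathbb R^N$ with $\|\lambda\|_1\le1$.

A *perturbed tree* $S$ is a $B$-bounded tree in which each leaf also carries its own vector $\pi\in(-r,r)^N$. For each $j$, evaluate $S$ with the value $U^j_i+\pi_j$ at a leaf with outcome $i$ and vector $\pi$. Let $v_j(S)$ be the resulting root value, and let $m_j(S)$ be the mean of $\pi_j$ under the resulting equilibrium distribution. Let $\tau(S)$ be the expected number of moves under the base distribution.

Let $\mathcal O\subset\mathbb R^N$ be the set of all vectors $v(S)$. For $v\in\mathcal O$ and $w\in\mathbb R^N$, define

$$
h(v,w)=\inf\Bigl\{\kappa\,\tau(S)+\sum_j\lambda_je^{w_j}m_j(S)\ :\ v(S)=v\Bigr\}.
$$

For $|\beta|\le B$, define $h_\beta$ in the same way, using only trees whose root is an internal node with inverse temperature $\beta$. Adding a root with a single child shows that

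$$
h\le h_\beta\le h+\kappa. \tag{8}
$$

Adding one small vector to all the perturbations adds it to $v(S)$ and to $m(S)$, and leaves the equilibrium distributions unchanged. Hence $\mathcal O$ is open, and $h$ and $h_\beta$ are upper semicontinuous. They are also at least $-r\max_je^{w_j}$. They are therefore measurable and locally bounded.

**Step 3: merging.** Let $(q_l)$ be a finite positive probability distribution, and let $v^l\in\mathcal O$. Let $v$ be obtained from the $v^l$ by applying (1) in each coordinate, with base distribution $(q_l)$ and inverse temperature $\beta$. Put $w^l=w+\beta(v^l-v)$. We claim that

$$
h_\beta(v,w)\le\sum_lq_l\,h_\beta(v^l,w^l). \tag{9}
$$

Take perturbed trees $S_l$ with $v(S_l)=v^l$ and with inverse temperature $\beta$ at the root. Identify their roots, multiplying the base probabilities at the root of $S_l$ by $q_l$. The resulting tree $S$ has $v(S)=v$ and $\tau(S)=\sum_lq_l\tau(S_l)$, so no move has been added. Its $j$-th equilibrium distribution is the mixture of those of the $S_l$ with weights $q_le^{\beta(v^l_j-v_j)}$. Thus

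$$
e^{w_j}m_j(S)=\sum_lq_l\,e^{w^l_j}m_j(S_l),
$$

and taking infima proves (9).

**Step 4: smoothing along the original tree.** Fix a tree with value function $V$. For each node $s$, let $v_j(s)$ be its value at $U^j$. Let $w_j(s)=\log(P^j(s)/Q(s))$, where $P^j(s)$ is the equilibrium probability of reaching $s$ at $U^j$ and $Q(s)$ is the base probability of reaching it. Write $z(s)=(v(s),w(s))$. Along an edge out of $s$, the increment is $\Delta z=(\Delta v,\beta(s)\Delta v)$.

Fix a smooth, even probability density with compact support in $(-1,1)$. Let $\zeta=(\xi,\eta)\in\mathbb R^{2N}$ have independent coordinates drawn from this density and multiplied by $r$. Write $\bar f(z)$ for the average of $f(z+\zeta)$. The quantities $\bar h(z(s))$ and $\bar h_\beta(z(s))$ are defined, since attaching $\xi$ to every leaf below $s$ shows that $v(s)+\xi\in\mathcal O$.

Let $s$ be an internal node and $\beta=\beta(s)$. The hypotheses of (9) are invariant under translation, so (9) applies to $z(s)+\zeta$ and the points $z(s')+\zeta$ of the children. Let $e_\beta=h_\beta-h$ on $\mathcal O\times\mathbb R^N$, and let $e_\beta=0$ elsewhere. Averaging (9) over $\zeta$ gives

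$$
\bar h(z(s))-\mathbf E_Q[\bar h(z(s'))|s]\le\mathbf E_Q[\bar e_\beta(z(s'))|s]-\bar e_\beta(z(s)).
$$

By (8), $0\le e_\beta\le\kappa$ on all of $\mathbb R^{2N}$. Differentiating the density of $\zeta$ shows that the first partial derivatives of $\bar e_\beta$ are bounded by $C\kappa/r$, and the second by $C\kappa/r^2$. By Taylor's theorem and (6), the right side is at most

$$
\frac{C\kappa}{r}\bigl\|\mathbf E_Q[\Delta z|s]\bigr\|_1+\frac{C\kappa}{r^2}\,\mathbf E_Q\bigl[\|\Delta z\|_1^2\bigm|s\bigr]\le\frac{C\kappa N}{r^2}\sum_j\mathbf E_Q[\Delta v_j^2|s].
$$

If $s$ is a leaf, the tree consisting of that leaf with perturbation $\xi$ gives

$$
h(z(s)+\zeta)\le\sum_j\lambda_je^{w_j(s)+\eta_j}\xi_j .
$$

The right side has mean zero, so $\bar h(z(s))\le0$. Now sum over the tree with weights $Q(s)$, and use the second half of (6) for each $j$. With $v^*=(V(U^j))_j$, we obtain

$$
\bar h(v^*,0)\le C\kappa N^2/r^2=Cr^2. \tag{10}
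$$

**Step 5: removing the perturbations.** Since $\xi$ has mean zero, (10) yields a vector $(\xi,\eta)\in(-r,r)^{2N}$ and a perturbed tree $S$ with $v(S)=v^*+\xi$ such that

$$
\kappa\,\tau(S)+\sum_j\lambda_j\bigl(e^{\eta_j}m_j(S)-\xi_j\bigr)\le Cr^2 .
$$

Let $W$ be the value function of $S$ with its perturbations erased. Lemma 2 and Taylor's theorem, applied at the perturbed leaf values, give

$$
\bigl|W(U^j)-(v^*_j+\xi_j)+m_j(S)\bigr|\le Br^2/2 .
$$

Also, $|(e^{\eta_j}-1)m_j(S)|\le2r^2$. The terms of first order in $r$ therefore cancel, and

$$
\kappa\,\tau(S)+\sum_j\lambda_j\bigl(V(U^j)-W(U^j)\bigr)\le Cr^2. \tag{11}
$$

**Step 6: one tree for all $\lambda$.** The constant in (11) does not depend on $\lambda$. The left side is affine in $\lambda$ and affine in the vector $(\tau,W(U^1),\dots,W(U^N))$. Let this vector range over the convex hull of its values on $B$-bounded trees, and let $\lambda$ range over the compact unit ball of $\ell_1$. The minimax theorem (Sion, 1958) allows the infimum and the maximum to be exchanged. Hence there is a finite mixture of trees whose averages satisfy

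$$
\kappa\,\tau+\max_j|V(U^j)-W(U^j)|\le Cr^2 .
$$

Realize this mixture by a chance node at the root. The error is at most $C\varepsilon$, and the expected number of moves is at most $1+Cr^2/\kappa\le CN^2/\varepsilon$. ∎

### A.7 Proof of Theorem 8

Let $0<\varepsilon\le\frac12$. Choose $k=O(\log(1/\varepsilon))$ with $\theta^k\le\varepsilon$ and $2^{-k}\le\varepsilon$. Let $U^1,\dots,U^N$ be the points of $G_k$, so that $N\le Ck^n$. Define $\Gamma_*(d)$ like $\Gamma(d)$, but with the maximum taken over these points only. Then $\Gamma_*(0)\le2$.

Given $V\in\mathcal V$, take the tree of Theorem 7. Let $K$ be a large constant, put $L=\lceil KCN^2/\varepsilon\rceil$, and let $J$ be the set of internal nodes at depth $L$. By Markov's inequality, $J$ is reached with base probability $Q(J)\le1/K$.

Cut the tree at depth $L$, so that the nodes of $J$ become leaves. For any values in $[-1,1]$ at the leaves of the cut tree, (7) and the data processing inequality give

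$$
P(J)\log K\le\mathrm{KL}(P\|Q)+\log2\le C .
$$

We can thus fix $K$, depending only on $n$ and $B$, so that $P(J)\le\frac12$ for all such values.

Let $\alpha>\Gamma_*(d)$. Replace the subtree at each node of $J$ by a tree of depth at most $d$ whose values at the test utilities differ from those of the subtree by at most $\alpha$. For each $j$, interpolate linearly between the old and the new values at $J$. All values stay in $[-1,1]$, so by Lemma 2 the root value changes by at most $\alpha/2$. Consequently,

$$
\Gamma_*(d+L)\le C\varepsilon+\tfrac12\Gamma_*(d).
$$

Iterating $k$ times gives $\Gamma_*(kL)\le C\varepsilon$, and Lemma 3(b) then gives $\Gamma(kL)\le C\varepsilon$. The depth satisfies

$$
kL\le C\varepsilon^{-1}\log^{2n+1}(1/\varepsilon).
$$

For large $d$, take $\varepsilon$ to be a sufficiently large constant multiple of $(\log d)^{2n+1}/d$, so that $kL\le d$. The remaining values of $d$ are covered by $\Gamma\le2$. ∎
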